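\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\sign}{\operatorname{sign}}

\title{Proving Sharp Limits of Explaining Adversarial Transferability by Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum of Shapley interactions between the units of an adversarial perturbation has been proposed as the reason why some perturbations transfer better than others. The supporting theory replaces the network by a quadratic function with frozen gates. We show that on wide random ReLU networks of any fixed depth, the interaction can be prescribed almost freely while the transfer to every Lipschitz target stays almost unchanged, and we determine the optimal rates. With $K$ units, one sign-gradient step of small size $r$ raises or lowers the interaction by $\Theta(K^{3/4}r)$, simultaneously for all quantized perturbations. Every perturbation that uses its budget, however it was generated, can be given zero interaction, or an interaction far larger than the whole attacking utility, by changing each pixel by $O(\log K/(\sqrt K\log\log K))$. A matching lower bound shows that this radius is optimal, including the logarithms. Finally, we locate the weight $K^{-1/4+o(1)}$ above which the exact maximizer of the interaction-penalized loss fails to attack even the source network.
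\end{abstract}

\section{Introduction}

A perturbation computed on a source network often fools a different target network, and many attacks are designed to strengthen this effect. Wang \emph{et al.}~\cite{wang} and Zhang \emph{et al.}~\cite{zhang} proposed one explanation for such attacks. They split a perturbation into units, summed the Shapley interactions of all pairs of units, and hypothesized that a smaller sum means better transfer. Zhang \emph{et al.} argued that twelve known attacks reduce this sum, and regarded the reduction as the essential cause of their success.

That analysis truncates the loss at second order and freezes the ReLU gates (Assumptions 1 and 2 of \cite{zhang}). The natural improvement would drop both assumptions and turn the hypothesis into an inequality between interaction and transfer. This raises three questions.

\textit{Question 1:} Is the interaction a stable property of a perturbation?

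\textit{Question 2:} Does its value restrict how well the perturbation transfers?

\textit{Question 3:} What happens when the interaction-penalized loss is maximized exactly?

\textbf{Using gate flips to analyze interactions.} We answer these questions for deep ReLU networks with Gaussian weights and polynomial width, scaled so that the best attacking utility is $\Theta(1)$. The intuition is as follows. Removing one of $K$ units moves a pre-activation by about $K^{-1/2}$, so a fraction $K^{-1/2}$ of the gates can flip. Each such gate is flipped by a constant fraction of all $K$ units, and these contributions do not cancel. Adding the gates in mean square gives the interaction a gradient of size $K\cdot(K^{-1/2})^{1/2}=K^{3/4}$. Freezing the gates deletes exactly this term.

\textbf{1. Proving the $K^{3/4}$ law.} At every quantized perturbation, a single small step changes the interaction $\Theta(K^{3/4})$ times faster than it changes the pixels, in whichever direction we choose (Theorem~\ref{thm:step} and Table~\ref{tab}).

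\textbf{2. Prescribing the interaction inside the output of any attack.} Every level set of the interaction, over a wide range of levels, passes within $O(\log K/(\sqrt K\log\log K))$ of every perturbation that uses its budget. Both the radius and the range are optimal (Theorem~\ref{thm:any}). Each level therefore contains nearly the best and nearly the worst perturbations for every Lipschitz target (Corollary~\ref{cor}).

\textbf{3. Locating the breakdown of the interaction loss.} Below the weight $K^{-1/4+o(1)}$, the exact solution nearly maximizes the unpenalized loss. Above it, the attacking utility vanishes (Theorem~\ref{thm:loss}).

\begin{table}[t]
\centering
\caption{Change of the interaction under a small modification of size $r$, with $K$ units.}
\label{tab}
\begin{tabular}{lll}
\toprule
Source loss & Change & Reference\\
\midrule
Quadratic, as in \cite{zhang} & $O(r)$ & Section~\ref{sec:inter}\\
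Any Lipschitz function & $O(Kr)$ & argument of \cite{khan,lin}\\
Random deep ReLU network & $\Theta(K^{3/4}r)$ & Theorem~\ref{thm:step}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Contributions.}

$\bullet$ We show that the hypothesis of \cite{wang,zhang} cannot be improved to a bound on transferability. The obstruction occurs for almost all weights and needs no model of how the target is related to the source.

$\bullet$ We prove matching upper and lower bounds on the manipulability of interactions. To our knowledge, they are the first such bounds for a Shapley-type quantity on random deep networks.

\section{Related work}

\textbf{Adversarial transferability.} Tram\`er \emph{et al.}~\cite{tramer} and Demontis \emph{et al.}~\cite{demontis} related transfer to properties of both models, such as gradient alignment. The interaction of \cite{wang,zhang} is computed on the source alone. It builds on the index of Grabisch and Roubens~\cite{grabisch} and its decomposition into orders~\cite{dropout}. Li \emph{et al.}~\cite{li} recently used an absolute-value variant to attack vision-language models. We study the original signed sum.

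\textbf{Fragility of explanations.} Ghorbani \emph{et al.}~\cite{ghorbani} showed experimentally that small input changes can alter a gradient-based explanation while preserving the prediction. Dombrowski \emph{et al.}~\cite{dombrowski} attributed this to the kinks of ReLU networks. We owe the idea of attacking an explanation to these works. For removal-based explanations, Khan \emph{et al.}~\cite{khan} and Lin \emph{et al.}~\cite{lin} proved Lipschitz upper bounds. The negative results of \cite{slack,bilodeau} construct a model to defeat the explanation. In contrast, our lower bounds hold for a typical network, uniformly over perturbations that may depend on all of its weights.

\textbf{Random networks.} Gaussian ReLU networks are a standard setting for theorems on adversarial examples~\cite{ds,bartlett}. We use the arc-cosine kernel~\cite{cho}, layerwise concentration in the manner of~\cite{dfs}, and a quantitative form of the observation that ReLU gradients resemble Brownian motion~\cite{balduzzi}.

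\section{The sensitivity of interactions in ReLU networks}

\textbf{Perturbations.} For $u\in\R^n$, write $|u|=\|u\|_2/\sqrt n$, so that $|u|\le\|u\|_\infty$. Let $B(\delta,r)$ be the closed $\ell_\infty$ ball. Fix a budget $0<\epsilon\le1/2$ and an input $x\in[\epsilon,1-\epsilon]^n$. The feasible perturbations, and those that use their budget, are
\[
Q=[-\epsilon,\epsilon]^n,\qquad \D=\{\delta\in Q:|\delta|\ge\epsilon/2\}.
\]
Fix also a set $G\subset\D$ of at most $q^n$ \emph{quantized} perturbations. For example, $G$ may contain all $\delta\in\D$ for which $x+\delta$ is an 8-bit image, with $q=256$.

\textbf{Source network.} Let $\sigma(t)=\max(t,0)$. The network has $L\ge1$ hidden layers of width $m$:
\[
\varphi_0(y)=z(y)=(y/\sqrt n,\,1),\qquad
\varphi_l=\sqrt{2/m}\;\sigma(W_l\varphi_{l-1}),\qquad
f(y)=\langle\xi,\varphi_L(y)\rangle/\sqrt n .
\]
All entries of $W_1,\dots,W_L,\xi$ are independent standard Gaussians. We read $f$ as a binary classification margin, following the use of margins in~\cite{wang}. Proposition~\ref{prop} covers the cross-entropy loss. The \emph{attacking utility} is $V(\delta)=f(x+\delta)-f(x)$. With high probability, $\max_\D V=\Theta(1)$ (Lemma~\ref{lem:scale}).

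\subsection{Interactions}\label{sec:inter}

Split the pixels into a set $\Omega$ of $N$ units of equal size. For $S\subseteq\Omega$, let $u^S$ agree with $u$ on the units in $S$ and vanish elsewhere, and put $v(S)=V(\delta^S)$. The order-$s$ interaction $I^{(s)}_{ab}$ is the mean of
\[
v(S\cup\{a,b\})-v(S\cup\{a\})-v(S\cup\{b\})+v(S)
\]
over the sets $S\subseteq\Omega\setminus\{a,b\}$ of size $s$. For an integer $1\le k\le N/2$, define
\begin{equation}\label{eq:orders}
I(\delta)=\frac1{N-1}\sum_{s=0}^{N-2}\frac{\min(k,\,s+1,\,N-1-s)}{k}\sum_{a\ne b}I^{(s)}_{ab},
\qquad K=\frac Nk .
\end{equation}
\textbf{For $k=1$, this is the sum of Shapley interactions in \cite{wang,zhang}, and $K$ is the number of units.} A larger $k$ tapers the lowest and highest orders. We treat all $k$ together.

Let $\bar v(s)$ be the mean of $v$ over sets of size $s$. Then $\sum_{a\neq b}I^{(s)}_{ab}=N(N-1)[\bar v(s+2)-2\bar v(s+1)+\bar v(s)]$, so \eqref{eq:orders} telescopes to $K[\bar v(N)-\bar v(N-k)-\bar v(k)]$. From now on, $S$ is a uniformly random set of $k$ units. Thus $I=H-T$, where
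\begin{equation}\label{eq:HT}
H(\delta)=K\,\E_S[f(x+\delta)-f(x+\delta-\delta^S)],\qquad
T(\delta)=K\,\E_S[f(x+\delta^S)-f(x)].
\end{equation}
The set $S$ covers $n/K$ pixels, and
\begin{equation}\label{eq:mask}
\E_S u^S=u/K,\qquad \E_S|u^S|^2=|u|^2/K,\qquad |u^S|\le\|u\|_\infty K^{-1/2}.
\end{equation}

\textbf{The quadratic model.} Suppose for comparison that $f$ is quadratic, with a second derivative $\mathcal B$ that satisfies $|\mathcal B(u,u')|\le C|u||u'|$. Then $I(\delta)=\mathcal B(\delta,\delta)-K\,\E_S\mathcal B(\delta^S,\delta^S)$. By \eqref{eq:mask}, this function is $O(1)$ and $O(1)$-Lipschitz on $Q$ for every $K$.

\textbf{Conventions.} The positive constants $c,C$ depend only on $L,\epsilon,q$ and may change from line to line. We assume throughout that
\[
K\ge K_0\qquad\text{and}\qquad m\ge nK^{C_0}
\]
for sufficiently large constants $K_0,C_0$ of this kind. Any such $K\le n$ is allowed, including single-pixel units. We fix the hidden weights in an event of probability at least $1-e^{-n}$, given by Lemma~\ref{lem:finite}. In the theorems, probabilities and expectations refer to $\xi$, and \emph{with high probability} means with probability at least $1-e^{-cn}$.

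\subsection{A single step on the interaction}

\begin{theorem}\label{thm:step}
(\textbf{The $K^{3/4}$ law,} proof in Appendix~\ref{app:step}.)
With high probability, the following holds simultaneously for all $\delta\in G$ and all $r\in[K^{-1},cK^{-1/2}]$. The gradient $g=\nabla I(\delta)$ exists, and
\[
I(\delta+r\sign g)-I(\delta)\ge cK^{3/4}r,\qquad
I(\delta-r\sign g)-I(\delta)\le-cK^{3/4}r .
\]
Conversely, $|I(\delta+u)-I(\delta)|\le CK^{3/4}r$ whenever $|u|\le r$.
\end{theorem}

\textbf{Comparisons between attacks can be reversed in one step.} Suppose that two attacks have outputs in $G$ whose interactions differ by $O(1)$, the scale of the quadratic model. One further step of size $O(K^{-3/4})$ on either output reverses their order. This step may exceed the budget by its own size. The next section removes both that excess and the quantization.

\textbf{The instability lies in the extreme orders.} Tapering $k$ orders at each end reduces the sensitivity from $\Theta(N^{3/4})$ to $\Theta((N/k)^{3/4})$. Within the family \eqref{eq:orders}, a sensitivity independent of $N$ therefore requires tapering a constant fraction of all orders.

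\section{Prescribing the interaction inside the output of any attack}

Define
\[
r_*=\frac{\log K}{\sqrt K\,\log\log K}.
\]

\begin{theorem}\label{thm:any}
(\textbf{The optimal radius and range,} proof in Appendix~\ref{app:any}.)
Fix $r\in[Cr_*,\epsilon/4]$. Each of the following holds with high probability.
\begin{enumerate}
\item[(a)] For every $\delta\in\D$ and every $\theta$ with $|\theta|\le cK^{1/4}\sqrt{\log(r\sqrt K)}$, there is $\delta'\in Q\cap B(\delta,r)$ with $I(\delta')=\theta$.
\item[(b)] The range is optimal: for any fixed $\delta\in\D$, we have $|I|\le CK^{1/4}\sqrt{\log(r\sqrt K)}$ on $Q\cap B(\delta,r)$.
\item[(c)] The radius is optimal: some cube $B(\delta,cr_*)\subset\D$ has $I\ge K^{1/4}$ at all of its points.
\end{enumerate}
\end{theorem}

Part (a) holds for all $\delta\in\D$ at once. It therefore covers any attack with output in $\D$, including attacks that modify back-propagation or use intermediate features. Parts (a) and (c) together give
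\[
\max_{\delta\in\D}\ \min_{\delta'\in Q:\ I(\delta')=0}\|\delta-\delta'\|_\infty=\Theta(r_*).
\]

\begin{corollary}\label{cor}
(\textbf{The interaction does not restrict transferability.})
With high probability, the following holds for every transfer utility $V_{\rm tar}:Q\to\R$ that is $\Lambda$-Lipschitz in $\ell_\infty$, and for every $|\theta|\le K^{1/4}$:
\[
\max_{\delta\in Q:\,I(\delta)=\theta}V_{\rm tar}(\delta)\ge\max_\D V_{\rm tar}-C\Lambda r_*,\qquad
\min_{\delta\in Q:\,I(\delta)=\theta}V_{\rm tar}(\delta)\le\min_\D V_{\rm tar}+C\Lambda r_* .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:any}(a) with $r=Cr_*$ to a maximizer and a minimizer of $V_{\rm tar}$ on $\D$. The range in that theorem includes $[-K^{1/4},K^{1/4}]$ because $r_*\sqrt K\to\infty$.
\end{proof}

Hence any bounds $F_-(I(\delta))\le V_{\rm tar}(\delta)\le F_+(I(\delta))$ valid on $Q$ are trivial on this range, up to $O(\Lambda r_*)$. This is so even if $F_\pm$ may depend on both networks. Controlling for attack strength does not help. The modification changes $|\delta|$ and $\|\delta\|_\infty$ by $O(r_*)$, and changes $V$ by $O(r_*\sqrt{\log K})$ (Lemma~\ref{lem:scale}).

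\begin{proposition}\label{prop}
(\textbf{Other losses and smooth signals,} proof in Appendix~\ref{app:prop}.)
Let $\ell\in C^2(\R)$ satisfy $\ell'>0$. Let $f_0$ be a function on $\{|y|<3\}$ whose values, derivative, and Lipschitz constant of the derivative are at most $\beta$, with respect to $|\cdot|$. Define $\tilde I$ by \eqref{eq:orders}, using the loss $\ell(f+f_0)$ in place of $f$. Then Theorem~\ref{thm:step} (with the same vector $g$), Theorem~\ref{thm:any} and Corollary~\ref{cor} hold for $\tilde I$, with constants that also depend on $\ell$ and $\beta$.
\end{proposition}

The choice $\ell(t)=\log(1+e^t)$ gives the binary cross-entropy. A linear $\ell$ and a quadratic $f_0$ give the model of~\cite{zhang} plus a ReLU network of arbitrarily small constant amplitude.

\section{Limits of the interaction loss}

The interaction-reduced attack of \cite{wang,zhang} maximizes $V-\lambda I$. (Those papers average over pairs instead of summing, which rescales $\lambda$.)

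\begin{theorem}\label{thm:loss}
(\textbf{The breakdown weight,} proof in Appendix~\ref{app:loss}.)
Fix a nonempty compact set $\D_0\subseteq\D$, such as $\D$ or $\{\pm\epsilon\}^n$. For $\lambda>0$, let $\delta_\lambda$ be a measurable maximizer of $V-\lambda I$ on $\D_0$. Then
\[
\E\max_{\D_0}V-C\lambda K^{1/4}\sqrt{\log K}\ \le\ \E V(\delta_\lambda)\ \le\ C\sqrt{\log K}\Bigl(\frac1{\lambda K^{1/4}}+\frac1{K^{1/12}}\Bigr).
\]
\end{theorem}

\textbf{A constant weight destroys the attack.} If $\lambda\ll K^{-1/4}/\sqrt{\log K}$, the solution is asymptotically optimal for the unpenalized loss. If $\lambda\gg K^{-1/4}\sqrt{\log K}$, its expected utility is at most $o(1)$. The second regime includes $\lambda=\Theta(1)$, where utility and penalty are comparable in the quadratic model.

\section{Conclusion}

Gate flips make the interaction $\Theta(K^{3/4})$-sensitive, and they allow it to be prescribed within the optimal radius $\Theta(r_*)$. On these networks, a relation between interactions and transfer must therefore use information about how the perturbation was generated. Our results do not contradict the correlations measured for particular algorithms in \cite{wang,zhang}, or the gains of running gradient steps on the interaction loss. They concern wide networks with random weights and are asymptotic in $K$. We have not estimated the constants, and we make no claim about a given trained network.

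\begin{thebibliography}{99}\small
\bibitem{balduzzi} D. Balduzzi et al. The shattered gradients problem: If resnets are the answer, then what is the question? \emph{ICML}, 2017.
\bibitem{bartlett} P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. \emph{NeurIPS}, 2021.
\bibitem{bilodeau} B. Bilodeau, N. Jaques, P. W. Koh, B. Kim. Impossibility theorems for feature attribution. arXiv:2212.11870.
\bibitem{chatterjee} S. Chatterjee. An error bound in the Sudakov--Fernique inequality. Preprint, 2005.
\bibitem{cho} Y. Cho, L. Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem{dfs} A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.
\bibitem{ds} A. Daniely, H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. \emph{NeurIPS}, 2020.
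\bibitem{demontis} A. Demontis et al. Why do adversarial attacks transfer? Explaining transferability of evasion and poisoning attacks. arXiv:1809.02861.
\bibitem{dombrowski} A.-K. Dombrowski et al. Explanations can be manipulated and geometry is to blame. \emph{NeurIPS}, 2019.
\bibitem{ghorbani} A. Ghorbani, A. Abid, J. Zou. Interpretation of neural networks is fragile. \emph{AAAI}, 2019.
\bibitem{grabisch} M. Grabisch, M. Roubens. An axiomatic approach to the concept of interaction among players in cooperative games. \emph{Int. J. Game Theory}, 1999.
\bibitem{khan} Z. Khan et al. Analyzing explainer robustness via probabilistic Lipschitzness of prediction functions. arXiv:2206.12481.
\bibitem{li} Y. Li et al. When adversarial evidence is partially removed: Robust targeted transfer attacks under visual token compression. arXiv:2612.26129.
\bibitem{lin} C. Lin, I. Covert, S.-I. Lee. On the robustness of removal-based feature attributions. \emph{NeurIPS}, 2023.
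\bibitem{peccati} G. Peccati, N. Turchi. The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. \emph{Stochastic Process. Appl.}, 2023.
\bibitem{slack} D. Slack et al. Fooling LIME and SHAP: Adversarial attacks on post hoc explanation methods. \emph{AIES}, 2020.
\bibitem{tramer} F. Tram\`er et al. The space of transferable adversarial examples. arXiv:1704.03453.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wang} X. Wang, J. Ren, S. Lin, X. Zhu, Y. Wang, Q. Zhang. A unified approach to interpreting and boosting adversarial transferability. \emph{ICLR}, 2021.
\bibitem{dropout} H. Zhang et al. Interpreting and boosting dropout from a game-theoretic view. \emph{ICLR}, 2021.
\bibitem{zhang} Q. Zhang, X. Wang, J. Ren, X. Cheng, S. Lin, Y. Wang, X. Zhu. Proving common mechanisms shared by twelve methods of boosting adversarial transferability. arXiv:2207.11694.
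\end{thebibliography}

\appendix

\section{Geometry of the features}

All network inputs below lie in the convex set $\X=\{y:|y|<3\}$, on which $1\le\|z(y)\|\le\sqrt{10}$. Derivatives are measured in operator norms with respect to $|\cdot|$.

\subsection{The infinite-width feature map}

Let $w$ be an isonormal Gaussian process on a Hilbert space, \emph{i.e.}, a linear map with $w(z)\sim\mathcal N(0,\|z\|^2)$. The map $\Gamma(z)=\sqrt2\,\sigma(w(z))$ takes values in $L^2$ and preserves norms. Put $\Phi_0=z$ and $\Phi_l=\Gamma\circ\Phi_{l-1}$, with a new process at each level. Write $\Phi=\Phi_L$ and $\kappa(y,y')=\langle\Phi(y),\Phi(y')\rangle$.

\begin{lemma}\label{lem:kernel}
On $\X$, the following hold.
\begin{enumerate}
\item[(a)] $\Phi$ is $C^1$, with $\|D\Phi(y)u\|=|u|$ and $\|D\Phi(y)-D\Phi(y')\|\le C|y-y'|^{1/2}$.
\item[(b)] For $y\neq y'$ and $j\le4$, $\|D^j\kappa(y,y')\|\le C(1+|y-y'|^{3-j})$.
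\item[(c)] Up to an isometry, $\Phi=\alpha\Phi_1\oplus\Phi'$ for some map $\Phi'$ and some $\alpha\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $z\ne0$, dominated convergence gives the directional derivative $D\Gamma(z)h=\sqrt2\,\one\{w(z)>0\}w(h)$. Its norm is $\|h\|$ by symmetry. Let $\omega$ be the angle between $z$ and $z'$. The signs of $w(z)$ and $w(z')$ differ with probability $\omega/\pi$. This event depends only on the direction of the Gaussian vector in a plane containing $z,z'$. Given that direction, $w(h)^2$ has mean at most $2\|h\|^2$. Hence
\[
\|D\Gamma(z)-D\Gamma(z')\|^2\le4\omega/\pi\le C\|z-z'\|\qquad\text{when }\|z\|,\|z'\|\ge1 .
\]
The first inequality also shows that $\Gamma$ is $C^1$ away from $0$. The chain rule gives (a).

(b) Let $\hat z=z/\|z\|$ and $\rho=\langle\hat z(y),\hat z(y')\rangle\ge-4/5$. By~\cite{cho}, $\kappa=\|z(y)\|\,\|z(y')\|\,A_L(\rho)$, where $A_L$ is the $L$-fold composition of
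\[
A(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}{\pi}.
\]
We have $A'(t)=1-\arccos(t)/\pi$ and $A''(t)=1/(\pi\sqrt{1-t^2})$. Thus, on $[-4/5,1)$,
\[
(1-t)/2\le1-A(t)\le1-t,\qquad |A^{(i)}(t)|\le C(1-t)^{3/2-i}\quad(i=2,3,4).
\]
By the chain rule, the latter bound also holds for $A_L$, and $|A_L|,|A_L'|\le1$.

Put $d=|y-y'|$. The map $\hat z$ is bi-Lipschitz on $\X$ and has bounded derivatives, with dimension-free constants. Since $1-\rho=\|\hat z(y)-\hat z(y')\|^2/2$, we get $1-\rho\ge cd^2$ and $\|D\rho\|\le Cd$, and the higher derivatives of $\rho$ are bounded. A term of $D^j(A_L\circ\rho)$ is $A_L^{(i)}(\rho)$ times $i$ derivatives of $\rho$, at least $2i-j$ of which have order one. The term is $O(1)$ if $i\le1$, and $O(d^{3-2i}d^{2i-j})$ otherwise. The product rule gives (b).

(c) The Taylor coefficients of $A$ are nonnegative. So $A_{L-1}(t)=\sum_j\alpha_jt^j$ with $\alpha_j\ge0$, and $\alpha_1\ge2^{1-L}$ because $A'\ge1/2$ on $[0,1]$. The kernel $\sum_{j\ne1}\alpha_jA(\rho)^j$ is positive semidefinite by the Schur product theorem. Take $\alpha=\sqrt{\alpha_1}$.
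\end{proof}

\subsection{The interaction vector}

Following \eqref{eq:HT}, define
\[
\Psi(\delta)=K\,\E_S[\Phi(x+\delta)-\Phi(x+\delta-\delta^S)],\qquad
\Upsilon(\delta)=K\,\E_S[\Phi(x+\delta^S)-\Phi(x)].
\]

\begin{lemma}\label{lem:psi}
Let $\delta,\delta'\in Q$, $y'\in\X$ and $u\in\R^n$.
\begin{enumerate}
\item[(a)] $\|\Psi(\delta)\|\le CK^{1/4}$ and $\|D\Psi(\delta)\|\le CK^{3/4}$. On the larger set $\{|\delta|,|\delta'|\le1\}$, we have $\|D\Upsilon(\delta)\|\le K^{1/2}$ and $\|D\Psi(\delta)-D\Psi(\delta')\|\le CK|\delta-\delta'|^{1/2}$.
\item[(b)] $|\langle\Psi(\delta),\Psi(\delta')\rangle|\le CK^{1/4}+C/|\delta-\delta'|$ and $|\langle\Psi(\delta),\Phi(y')\rangle|\le C$.
\item[(c)] If $|\delta|\ge\epsilon/4$, then $\|\Psi(\delta)\|\ge cK^{1/4}$ and $\|D\Psi(\delta)u\|\ge cK^{3/4}|u|$.
\item[(d)] If $B(\delta_0,r)\subset\D$ and $r\ge K^{-1/2}$, there is a unit vector $e$ with $\langle e,\Psi(\delta)\rangle\ge cr^{-1/2}-1$ for all $\delta\in B(\delta_0,r)$.
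\end{enumerate}
\end{lemma}

\begin{proof}
Put $y=x+\delta$ and $\Rem(y,h)=\Phi(y+h)-\Phi(y)-D\Phi(y)h$. Lemma~\ref{lem:kernel}(a) gives $\|\Rem(y,h)\|\le C|h|^{3/2}$. By \eqref{eq:mask},
\begin{align}
\Psi(\delta)&=D\Phi(y)\delta-P(\delta),\qquad P(\delta)=K\,\E_S\Rem(y,-\delta^S),\label{eq:P}\\
D\Psi(\delta)u&=K\,\E_S[D\Phi(y)-D\Phi(y-\delta^S)]u+K\,\E_SD\Phi(y-\delta^S)u^S.\label{eq:DPsi}
\end{align}

(a) We have $\|P\|\le CK\cdot K^{-3/4}$. The two terms of \eqref{eq:DPsi} have norms at most $CK\cdot K^{-1/4}|u|$ and $K\,\E_S|u^S|\le K^{1/2}|u|$. The remaining bounds follow from Lemma~\ref{lem:kernel}(a), applied term by term.

(b) Suppose $|\delta-\delta'|\ge2K^{-1/2}$. The segments from $x+\delta$ to $x+\delta-\delta^S$ and from $x+\delta'$ to $x+\delta'-\delta'^{S'}$ are at distance at least $|\delta-\delta'|/2$. Taylor's formula in both arguments of $\kappa$, with Lemma~\ref{lem:kernel}(b) for $j=4$, gives
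\[
|\langle\Rem(x+\delta,-\delta^S),\Rem(x+\delta',-\delta'^{S'})\rangle|\le CK^{-2}/|\delta-\delta'| .
\]
So $|\langle P(\delta),P(\delta')\rangle|\le C/|\delta-\delta'|$. For closer pairs, the same bound follows from $\|P\|\le CK^{1/4}$. The other terms from \eqref{eq:P} contribute $O(K^{1/4})$. Similarly, Lemma~\ref{lem:kernel}(b) for $j=2$ gives $|\langle\Rem(y,h),\Phi(y')\rangle|\le C|h|^2$, which yields the second bound.

(c) By Lemma~\ref{lem:kernel}(c), it suffices to bound the first-layer versions of $P$ and of the first term of \eqref{eq:DPsi}, since the other terms have lower order. Let $w\sim\mathcal N(0,I_{n+1})$, and write
\[
t=w\cdot z(y),\qquad w[u]=w\cdot(u/\sqrt n,0),\qquad \tau=K^{-1/2}.
\]
Given $t$, the variable $w[u]$ is Gaussian. Its mean is at most $|t||u|$ in absolute value. Its variance lies in $[|u|^2/10,|u|^2]$, because the last coordinate of $z(y)$ is $1$.

The variable $K|\delta^S|^2$ lies in $[0,\epsilon^2]$ and has mean at least $\epsilon^2/16$. So $|\delta^S|\ge c\tau$ for a constant fraction of the sets $S$. Consequently, for $0<t<\tau$, the fraction
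\[
\nu(w)=\PP_S\bigl(w[\delta^S]\ge2\tau\bigr)
\]
has conditional mean at least a constant $2c_0>0$, and $\PP(\nu\ge c_0\mid t)\ge c_0$. For a small constant $c_1$, the condition $c_1|u|\le|w[u]|\le|u|/c_1$ fails with conditional probability at most $c_0/2$. Hence the event
\[
\mathcal E(\delta,u)=\bigl\{0<t<\tau,\quad \nu\ge c_0,\quad c_1|u|\le|w[u]|\le|u|/c_1\bigr\}
\]
has probability at least $cK^{-1/2}$.

The first-layer version of $P(\delta)$ is
\[
P_1=\sqrt2\,K\,\E_S\bigl[\sigma(t-w[\delta^S])-\sigma(t)+\one\{t>0\}w[\delta^S]\bigr].
\]
The bracket is nonnegative by convexity. It is at least $\tau$ when $0<t<\tau$ and $w[\delta^S]\ge2\tau$. So $P_1\ge c_0K^{1/2}$ on $\mathcal E(\delta,u)$, and $\|P_1\|\ge cK^{1/4}$.

The first-layer version of the first term of \eqref{eq:DPsi} is
\[
\sqrt2\,K\,w[u]\;\E_S\bigl[\one\{t>0\}-\one\{t>w[\delta^S]\}\bigr].
\]
Its absolute value is at least $c_0c_1K|u|$ on $\mathcal E(\delta,u)$, so its norm is at least $cK^{3/4}|u|$.

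(d) The event $\mathcal E_0=\{|w\cdot z(x+\delta_0)|\le(1+1/c_1)r\}$ has probability at most $Cr$. It contains $\mathcal E(\delta,\delta-\delta_0)$ for every $\delta\in B(\delta_0,r)$. As $P_1\ge0$, this gives $\E[\one_{\mathcal E_0}P_1]\ge c$. Take $e=(-\one_{\mathcal E_0}/\sqrt{\PP(\mathcal E_0)})\oplus0$ and use \eqref{eq:P}.
\end{proof}

\subsection{Finite width}

Write $\varphi=\varphi_L$. Let $Y$ consist of all points $x+\delta$, $x+\delta-\delta^S$ and $x+\delta^S$ with $\delta\in G$. It has at most $3(2q)^n\le K^n$ elements.

\begin{lemma}\label{lem:finite}
With probability at least $1-e^{-n}$ over the hidden weights, $\varphi$ is $C$-Lipschitz and differentiable at every point of $Y$. Moreover, all inner products among the vectors $\varphi(y)$ with $y\in\X$ and $D\varphi(y)u$ with $y\in Y$, $|u|\le1$, are within $K^{-20}$ of their counterparts for $\Phi$.
\end{lemma}

\begin{proof}
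All $\|W_l\|$ are at most $3\sqrt m$, except with probability $Ce^{-m/2}$. This gives the Lipschitz bound.

Fix $y,u,y',u'$. Let $\Sigma_l$ be the Gram matrix of $\varphi_l(y)$, $D\varphi_l(y)u$, $\varphi_l(y')$, $D\varphi_l(y')u'$, with derivatives computed formally using $\sigma'(t)=\one\{t>0\}$. For $\gamma\sim\mathcal N(0,\Sigma)$, let $\mathcal T(\Sigma)$ be the second-moment matrix of
\[
\sqrt2\,\bigl(\sigma(\gamma_1),\ \one\{\gamma_1>0\}\gamma_2,\ \sigma(\gamma_3),\ \one\{\gamma_3>0\}\gamma_4\bigr).
\]
Given the earlier layers, $\Sigma_l$ is an average of $m$ independent matrices with subexponential entries and mean $\mathcal T(\Sigma_{l-1})$. The Gram matrices for $\Phi_l$ obey the recursion $\mathcal T$ exactly.

Suppose $\Sigma$ is bounded, $\Sigma_{11},\Sigma_{33}\ge1$, and $\|\Sigma-\Sigma'\|\le\eta\le1$. Since $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\eta^{1/2}$, we can couple $\gamma,\gamma'$ with $\E\|\gamma-\gamma'\|^2\le C\eta$. Their first or third coordinates then differ in sign with probability at most $C\eta^{1/4}$. Cauchy--Schwarz gives $\|\mathcal T(\Sigma)-\mathcal T(\Sigma')\|\le C\eta^{1/16}$.

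Put $t=K^{-21\cdot16^L}$. By Bernstein's inequality, the errors satisfy $\eta_0=0$ and $\eta_l\le C\eta_{l-1}^{1/16}+t$ for all $l$, except with probability $Ce^{-cmt^2}$. Thus $\eta_L\le K^{-21}$. On this event no $\varphi_l(y)$ vanishes. So almost surely no pre-activation at $y$ is zero, and the formal derivatives are true derivatives.

Take a union bound over $Y$ and over $K^{-21}$-nets of $\X$ and of $\{|u|\le1\}$. There are at most $K^{Cn}$ choices, which suffices for large $C_0$. Lipschitz continuity in $y$ extends the estimate for $\varphi(y)$, and linearity in $u$ extends it for $D\varphi(y)u$.
\end{proof}

Define $\psi,\upsilon$ as $\Psi,\Upsilon$ with $\varphi$ in place of $\Phi$, and write $X[p]=\langle\xi,p\rangle/\sqrt n$. Then
\[
f=X[\varphi],\qquad H=X[\psi],\qquad T=X[\upsilon].
\]
Consider linear combinations of the vectors in Lemma~\ref{lem:finite} whose coefficients have absolute sum at most $CK$. Their norms and inner products differ from the infinite-width values by at most $K^{-8}$. So the bounds on norms and inner products in Lemma~\ref{lem:psi}(a)--(c) hold for $\psi,\upsilon$, with first derivatives taken at points of $G$. In particular, there is a constant $C_1$ such that, for $\delta,\delta'\in Q$ with $|\delta|,|\delta'|\ge\epsilon/4$,
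\begin{equation}\label{eq:sep}
|\delta-\delta'|\ge C_1K^{-1/2}\quad\Longrightarrow\quad\|\psi(\delta)-\psi(\delta')\|\ge cK^{1/4}.
\end{equation}

\section{Gaussian estimates}

We use four standard results~\cite{vershynin}.

\textbullet\ \emph{Dudley's inequality.} Let $p(\cdot)$ be $\Lambda$-Lipschitz on a subset of a ball of radius $r$ in a $d$-dimensional normed space, with $\|p\|\le\varsigma$. Then $\E\sup|X[p]|\le C\varsigma\sqrt{(d/n)\log(2+\Lambda r/\varsigma)}$.

\textbullet\ \emph{Sudakov's inequality.} For $M$ vectors $p$ at pairwise distance at least $\varsigma$, $\E\max X[p]\ge c\varsigma\sqrt{(\log M)/n}$.

\textbullet\ \emph{Concentration.} A supremum or max--min of variables $X[p]$ with $\|p\|\le\varsigma$ deviates from its mean by more than $t$ with probability at most $2e^{-nt^2/(2\varsigma^2)}$.

\textbullet\ \emph{The Sudakov--Fernique inequality.} Increasing the variances of all increments of a finite centered Gaussian family does not decrease its expected maximum.

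\textbf{Nets.} Every finite-width family $p(\cdot)$ to which we apply Dudley's inequality or a comparison is $CK$-Lipschitz. Dudley's inequality on pairs shows that the largest oscillation of $X[p]$ over distance $K^{-7}$ has mean at most $K^{-5}$. We may therefore pass to a maximal $K^{-7}$-separated subset, called a \emph{net}, at a negligible cost. A net has at most $K^{8n}$ points. On it, an infinite-width Lipschitz bound $\Lambda$ gives the finite-width bound $\Lambda+1$. For example, Lemma~\ref{lem:psi}(a) gives, for $\delta\in Q$ and $r\ge2K^{-1/2}$,
\begin{equation}\label{eq:supH}
\E\sup_{Q\cap B(\delta,r)}|H|\le CK^{1/4}\sqrt{\log(r\sqrt K)}.
\end{equation}

\textbf{Packings.} A $|\cdot|$-ball of radius $t$ has volume at most $(5t)^n$. So a cube of side $s$ contains at least $(s/(5t))^n$ points at pairwise distance at least $t$. Also, Hoeffding's inequality gives $e^{cn}$ sign vectors at pairwise $|\cdot|$-distance at least $1$.

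\begin{lemma}\label{lem:scale}
Let $T^*=\sup_{\delta\in Q}K\,\E_S|f(x+\delta^S)-f(x)|$. Then $\E T^*\le C$. With high probability, $T^*\le K^{1/4}$, $\sup_\X|f|\le C$, $\max_\D V\ge c$, and
\begin{equation}\label{eq:mod}
|f(y)-f(y')|\le C(|y-y'|+K^{-2})\sqrt{\log K}\qquad\text{for all }y,y'\in\X .
\end{equation}
\end{lemma}

\begin{proof}
For fixed $S$, the vector $\delta^S$ lies in a ball of radius $K^{-1/2}$ in dimension $n/K$. Dudley's inequality gives $\E\sup_\delta|f(x+\delta^S)-f(x)|\le C/K$, so $\E T^*\le C$.

Next, $T^*$ is the supremum of $X[K\,\E_S\chi(S)(\varphi(x+\delta^S)-\varphi(x))]$ over $\delta\in Q$ and signs $\chi(S)$. The corresponding infinite-width vector is
\[
D\Phi(x)[K\,\E_S\chi(S)\delta^S]+K\,\E_S\chi(S)\Rem(x,\delta^S).
\]
Its norm is at most $\epsilon+CK^{1/4}$, because $\|K\,\E_S\chi(S)\delta^S\|_\infty\le\epsilon$. Concentration gives $T^*\le K^{1/4}$.

Dudley's inequality and concentration give the bound on $\sup|f|$. Applied to pairs at each dyadic distance from $K^{-2}$ upward, they also give \eqref{eq:mod}. Finally, pairing $\Phi_1(y)-\Phi_1(y')$ with $w[y-y']$ shows that its norm is at least $|y-y'|/\sqrt2$. Lemma~\ref{lem:kernel}(c), Sudakov's inequality on a packing of $\{\pm\epsilon\}^n$, and concentration give $\max_\D V\ge c$.
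\end{proof}

\section{Proof of the $K^{3/4}$ law (Theorem~\ref{thm:step})}\label{app:step}

Fix $\delta\in G$ and put $p=\psi-\upsilon$. By Lemma~\ref{lem:finite}, $g$ exists and $g\cdot u=X[Dp(\delta)u]$.

\textbf{The gradient is large.} By Lemma~\ref{lem:psi}(a) and (c), the variance of $g\cdot u$ is at least $cK^{3/2}\|u\|_2^2/n^2$. So the density of $g$ is at most $(CnK^{-3/4})^n$. An $\ell_1$ ball of radius $t$ has volume $(2t)^n/n!\le(2et/n)^n$. Therefore
\[
\PP(\|g\|_1\le\zeta K^{3/4})\le(C\zeta)^n\le(eq)^{-n}
\]
for a small constant $\zeta$. A union bound gives $\|g\|_1\ge\zeta K^{3/4}$ for all $\delta\in G$.

\textbf{The remainder is small.} Let $K^{-1}\le r\le K^{-1/2}$. On $\{|u|\le r\}$, consider $p(\delta+u)-p(\delta)-Dp(\delta)u$. By Lemma~\ref{lem:psi}(a), its infinite-width version vanishes at $u=0$ and has Lipschitz constant at most $CK\sqrt r+2K^{1/2}\le CK\sqrt r$. Dudley's inequality and concentration give
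\[
\sup_{|u|\le r}|I(\delta+u)-I(\delta)-g\cdot u|\le CKr^{3/2},\qquad
\sup_{|u|\le1}|g\cdot u|\le CK^{3/4}.
\]
For large $C$, the failure probability is at most $(eq)^{-n}$. Take a union bound over $G$ and the $O(\log K)$ dyadic values of $r$. This covers all $r\in[K^{-1},K^{-1/2}/2]$ after increasing $C$.

For $r\le cK^{-1/2}$, the remainder is at most $\zeta K^{3/4}r/2$. Since $g\cdot(\pm r\sign g)=\pm r\|g\|_1$, all three inequalities follow. \qed

\section{Proof of the optimal radius and range (Theorem~\ref{thm:any})}\label{app:any}

Write $R=r\sqrt K$. Part (b) follows from \eqref{eq:supH}, concentration and $|T|\le T^*\le K^{1/4}$.

\subsection{Proof that every perturbation can be modified}

The maximum of $H$ on one cube is not concentrated enough for a union bound over all cubes. We average the maxima over several distant cells instead, which reduces the fluctuation.

\textbf{Cubes and cells.} Put $\rho=r/3$. For each $\delta\in\D$, there is $\delta_0\in\rho\mathbb Z^n$ with $B(\delta_0,\rho)\subset Q\cap B(\delta,r)$. To find it, shrink each coordinate towards zero by $\rho$, stopping at zero, and then round towards zero. At most $K^n$ centers $\delta_0$ arise, and all points of these cubes have $|\cdot|\ge\epsilon/4$.

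Fix one center. Choose $M=\lceil\log^2K\rceil$ sign vectors $\eta_j$ at pairwise distance at least $1$, which is possible as $K\le n$. The cells $B_j=B(\delta_0+\rho\eta_j/2,\rho/8)$ lie in $B(\delta_0,\rho)$ and are at pairwise distance at least $\rho/4$. Let
\[
F=\frac1M\sum_{j=1}^M\max_{B_j}H .
\]

\textbf{The mean of $F$.} Each cell contains $(cR)^n$ points at pairwise distance at least $C_1K^{-1/2}$. By \eqref{eq:sep} and Sudakov's inequality, $\E F\ge cK^{1/4}\sqrt{\log R}$.

\textbf{The fluctuation of $F$.} We can write $F$ as the supremum of $X[M^{-1}\sum_j\psi(\delta_j)]$ over $\delta_j\in B_j$. By Lemma~\ref{lem:psi}(a) and (b),
\[
\Bigl\|\frac1M\sum_j\psi(\delta_j)\Bigr\|^2\le\frac{CK^{1/2}}M+CK^{1/4}+\frac Cr\le\frac{CK^{1/2}}{\min(M,R)} .
\]
Concentration gives
\[
\PP\bigl(F\le\tfrac12\E F\bigr)\le2\exp\bigl(-cn\min(M,R)\log R\bigr)\le2K^{-2n}.
\]
The last step uses $R\ge C\log K/\log\log K$ with $C$ large, which also implies $\log R\ge\frac12\log\log K$.

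The same argument applies to $-H$. By a union bound, in every cube $H$ takes a value above $cK^{1/4}\sqrt{\log R}$ and a value below its negative. Since $|T|\le K^{1/4}$ and $R$ is large, the same holds for $I$ with a smaller $c$. The intermediate value theorem gives (a). \qed

\subsection{Proof that the radius cannot be reduced}

Now take $r=c_2r_*$, where the constant $c_2\le1$ is chosen below. For large $K$, we have $2\le R\le\log K$. Choose $M=\lceil K^{n/8}\rceil$ centers in $[0.6\epsilon,0.9\epsilon]^n$ at pairwise distance at least $3K^{-1/4}$. The cubes $B_j$ of radius $r$ around them lie in $\D$ and are at pairwise distance at least $K^{-1/4}$. We estimate $\E\max_j\min_{B_j}H$, replacing each cube by a net. The total number $J$ of net points satisfies $\log J\le Cn\log K$.

\textbf{Making the cubes independent.} Let $w_1,\dots,w_M$ be independent isonormal processes, and put $H'(\delta)=w_j(\Psi(\delta))/\sqrt n$ for $\delta\in B_j$. By Lemma~\ref{lem:psi}(b) and Lemma~\ref{lem:finite}, the covariances of $H$ and $H'$ differ entrywise by at most $\gamma=CK^{1/4}/n$.

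We use the smoothing method of \cite{chatterjee,peccati}. The function
\[
F_\beta(h)=\frac1\beta\log\sum_j\Bigl(\sum_{\delta\in B_j}e^{-\beta h(\delta)}\Bigr)^{-1}
\]
is a soft maximum of soft minima. It is within $\beta^{-1}\log J$ of $\max_j\min_{B_j}h$, and the absolute values of its second partial derivatives sum to at most $4\beta$. Take $H$ and $H'$ independent. Gaussian integration by parts along $\sqrt t\,H+\sqrt{1-t}\,H'$ gives $|\E F_\beta(H)-\E F_\beta(H')|\le2\beta\gamma$. Optimizing $\beta$ yields
\begin{equation}\label{eq:cmp}
\Bigl|\E\max_j\min_{B_j}H-\E\max_j\min_{B_j}H'\Bigr|\le4\sqrt{\gamma\log J}\le CK^{1/8}\sqrt{\log K}.
\end{equation}

\textbf{Selecting a cube.} Let $e_j$ be the unit vector of Lemma~\ref{lem:psi}(d) for $B_j$, and put $Z_j=w_j(e_j)$. On $B_j$, decompose
\[
H'(\delta)=\langle e_j,\Psi(\delta)\rangle Z_j/\sqrt n+H^\perp(\delta).
\]
The process $H^\perp$ is independent of $(Z_1,\dots,Z_M)$, and the coefficient $\langle e_j,\Psi(\delta)\rangle$ lies in $[cr^{-1/2},CK^{1/4}]$. Orthogonal projection decreases norms, so the bound \eqref{eq:supH} also holds for $H^\perp$ on each cube.

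Let $j^*$ maximize $Z_j$. The positive part of $Z_{j^*}$ has mean at least $c\sqrt{n\log K}$, and its negative part has mean at most $1$. Since $j^*$ is independent of $H^\perp$,
\begin{align*}
\E\min_{B_{j^*}}H'&\ge cr^{-1/2}\sqrt{\log K}-CK^{1/4}/\sqrt n-CK^{1/4}\sqrt{\log R}\\
&\ge K^{1/4}\sqrt{\log\log K}\,\bigl(c/\sqrt{c_2}-C\bigr).
\end{align*}
Here $c$ and $C$ do not depend on $c_2$. Choose $c_2$ so that the last factor is at least $3$. By \eqref{eq:cmp} and concentration, with high probability some whole cube $B_j$ has $H\ge K^{1/4}\sqrt{\log\log K}$ at all of its points. Subtracting $|T|\le K^{1/4}$ gives (c). \qed

\section{Proof of the breakdown of the interaction loss (Theorem~\ref{thm:loss})}\label{app:loss}

By optimality, $V(\delta_\lambda)\ge\max_{\D_0}V-2\lambda\sup_Q|I|$. Inequality \eqref{eq:supH} with $r=1$ and $\E T^*\le C$ give the lower bound.

For the upper bound, put $\mu(t)=\E\max_{\D_0}(tV-H)$. This function is convex, and $0\le\mu(0)\le CK^{1/4}\sqrt{\log K}$.

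\textbf{The utility barely raises the maximum.} Let $1\le|t|\le2K^{1/4}$. For $\delta,\delta'\in\D_0$, write $\Delta\psi=\psi(\delta)-\psi(\delta')$ and $\Delta\varphi=\varphi(x+\delta)-\varphi(x+\delta')$. Lemma~\ref{lem:psi}(b) gives $|\langle\Delta\varphi,\Delta\psi\rangle|\le C$. By \eqref{eq:sep},
\[
\|\Delta\varphi\|^2\le C|\delta-\delta'|^2\le CK^{-1/2}\|\Delta\psi\|^2+C/K .
\]
Hence
\[
\|t\Delta\varphi-\Delta\psi\|^2\le(1+Ct^2K^{-1/2})\|\Delta\psi\|^2+C|t| .
\]
On a net of $\D_0$, compare $tV-H$ with the process
\[
-(1+Ct^2K^{-1/2})^{1/2}H(\delta)+\sqrt{C|t|/n}\;Z_\delta,
\]
where the $Z_\delta$ are new independent standard Gaussians. The Sudakov--Fernique inequality gives
\begin{equation}\label{eq:mu}
\mu(t)\le\mu(0)+\operatorname{err}(t),\qquad
\operatorname{err}(t)=C\sqrt{\log K}\,\bigl(t^2K^{-1/4}+|t|^{1/2}\bigr).
\end{equation}

\textbf{The utility of the maximizer.} Put $t_0=1/\lambda$. If $t_0>K^{1/4}$, the claim follows from $\E\sup_Q V\le C$. Otherwise, take $t=\max(2t_0,K^{1/6})$. Convexity at the points $-t<0<t_0$ and \eqref{eq:mu} give $\mu(t_0)\ge\mu(0)-\operatorname{err}(t)$. As $\delta_\lambda$ maximizes $t_0V-I$,
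\[
(t-t_0)V(\delta_\lambda)\le\max_{\D_0}(tV-I)-\max_{\D_0}(t_0V-I).
\]
The right side has mean at most $\mu(t)-\mu(t_0)+2\E T^*\le2\operatorname{err}(t)+C$. Dividing by $t-t_0\ge t/2$ gives
\[
\E V(\delta_\lambda)\le C\sqrt{\log K}\,(tK^{-1/4}+t^{-1/2}),
\]
which is the stated bound. \qed

\section{Proof of the extension to other losses (Proposition~\ref{prop})}\label{app:prop}

Work on the event of Lemma~\ref{lem:scale}. Then $F=f+f_0$ is bounded and satisfies \eqref{eq:mod}. Put $y=x+\delta$ and $\alpha(\delta)=\ell'(F(y))\in[c,C]$. Let $H_0$ be defined by \eqref{eq:HT} with $f_0$ in place of $f$. Taylor's formula, used as in \eqref{eq:P} and \eqref{eq:DPsi}, shows that $H_0$ is $O(1)$ and $O(K^{1/2})$-Lipschitz on $\{|\delta|\le1\}$. The expansion with signs $\chi(S)$ in Lemma~\ref{lem:scale} shows that $K\,\E_S|f_0(x+\delta^S)-f_0(x)|\le C$ on $Q$.

\textbf{Values.} By \eqref{eq:mod},
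\[
\ell(F(y))-\ell(F(y-\delta^S))=\alpha(\delta)[F(y)-F(y-\delta^S)]+O(K^{-1}\log K).
\]
The terms at $x+\delta^S$ contribute at most $C(T^*+1)$ to $\tilde I$. So, uniformly on $Q$,
\[
\tilde I(\delta)=\alpha(\delta)H(\delta)+O(K^{1/4}).
\]
All thresholds for $H$ in Appendix~\ref{app:any} are at least $cK^{1/4}\sqrt{\log\log K}$ in absolute value, so they dominate this error. Theorem~\ref{thm:any} and Corollary~\ref{cor} follow for $\tilde I$.

\textbf{Increments.} Let $|u|\le r$ with $K^{-1}\le r\le K^{-1/2}$. Let $(y',u')$ be either $(y,u)$ or $(y-\delta^S,u-u^S)$. The mean value theorem for $\ell$ and \eqref{eq:mod} give
\[
\ell(F(y'+u'))-\ell(F(y'))=\alpha(\delta)[F(y'+u')-F(y')]+O(K^{-1/2}r\log K).
\]
By \eqref{eq:mod} and $K\,\E_S|u^S|\le K^{1/2}r$, the terms at $x+\delta^S$ change by $O(K^{1/2}r\sqrt{\log K})$ in both $I$ and $\tilde I$. Therefore
\[
\tilde I(\delta+u)-\tilde I(\delta)=\alpha(\delta)[I(\delta+u)-I(\delta)]+O(K^{1/2}r\log K).
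\]
The error is $o(K^{3/4}r)$, so Theorem~\ref{thm:step} follows for $\tilde I$. \qed

\end{document}
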